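# Estimate-Then-Optimize in High Dimensions: Sharp Limits of Maximum Likelihood and Stochastic Dominance with Exponentially Many Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a well-specified model of fixed dimension, the limiting regret of estimate-then-optimize (ETO) is stochastically no larger than that of integrated-estimation-optimization (IEO) or sample average approximation (SAA). A credible model often needs many parameters, so we ask how large their number $q$ can be relative to the sample size $n$. We study this question for exponential families. For ETO with maximum likelihood, we give a necessary and sufficient condition for dominance under a growth restriction. Dominance can fail at $q\asymp\sqrt n$ in general. In log-concave families it holds for $q=o(n)$ and can fail at $q\asymp n$. We then show that this barrier can be removed. If the distribution is estimated by conditioning on the sufficient statistic, ETO attains the Cramér–Rao regret distribution in every log-concave family with $q\le e^{cn}$, and so dominates IEO and SAA. For normal models with unknown mean and covariance, no restriction on the dimension is needed. The result also extends to contextual problems.

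## 1. Introduction

Consider a decision maker who minimizes an expected cost and knows the underlying distribution only through $n$ observations. SAA minimizes the empirical cost. ETO fits a parametric model by maximum likelihood estimation (MLE) and optimizes against the fitted distribution. IEO chooses the parameter whose induced decision has the smallest empirical cost. Elmachtoub, Lam, Zhang and Zhao (2023) proved that the limiting regrets satisfy ETO $\preceq_{st}$ IEO $\preceq_{st}$ SAA when the model contains the truth and its dimension $q$ is fixed.

These two hypotheses conflict in practice, since one usually makes a model correct by making it large. Those authors leave the effect of dimension open, and anticipate that additional parameters will trade misspecification for variance. Classical likelihood theory supports the plug-in approach only for $q=o(\sqrt n)$, and general methods of bias correction still require fewer parameters than observations.

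Our main finding is that *a correct model can deliver its full statistical benefit even when it has exponentially more parameters than there are observations, provided that MLE is replaced by conditioning.* The resulting method, conditional ETO (CETO), optimizes against the conditional law of one observation given the sufficient statistic. Its estimation step ignores the cost and has no tuning parameter. The table shows where each method is proved to dominate IEO and SAA for all regular convex costs.

| Exponential family | ETO with MLE | CETO |
|---|---|---|
| General, with light tails | $q=o(\sqrt n)$, sharp | can coincide with SAA |
| Log-concave | $q=o(n)$, sharp | $q\le e^{cn}$ |
| Independent log-concave coordinates | $q=o(n)$, sharp | every $q$ |
| Normal, unknown mean and covariance | $q=o(n)$ | every $q$ |

"Sharp" means that dominance fails at the boundary of the range for some family in the class.

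Both columns rest on the fact that a stochastic program depends on the parameter only through expectations. For a general smooth functional, plugging in the MLE creates a bias of order $q/n$. For an expectation, the leading bias is a covariance with the squared length of the standardized score. It therefore depends on the fluctuation of that squared length, which can be much smaller than its size $q$. Conditioning removes the bias exactly. The main task is to show that it also removes almost all the variance in excess of the Cramér–Rao bound, in dimensions where the parameter cannot be estimated consistently.

## 2. Related Work

### 2.1. Statistical Comparisons in Data-Driven Optimization

Lam (2021) compares regrets by stochastic dominance, and Hu, Kallus and Mao (2022) compare ETO and IEO for contextual linear problems. Elmachtoub et al. (2025) and Lan et al. (2025) study the transition to misspecification. Lam and Wang (2026) study when empirical optimization can be improved at first order. To our knowledge, these works neither locate the dimension at which the well-specified ordering fails nor establish it for $q\gg n$.

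### 2.2. Efficient Estimation in Growing Dimension

Portnoy (1988) proved asymptotic normality of the MLE in exponential families for $q^2=o(n)$. Koltchinskii (2022) and Koltchinskii and Li (2023) obtain efficient estimators of smooth functionals for $q\le n^\alpha$, $\alpha<1$, by bias reduction. Their lower bounds rule out consistent estimation of general smooth functionals when $q\gtrsim n$. Our results show that expectations are exempt from this obstruction.

The estimator inside CETO is the classical Rao–Blackwell estimator of a distribution; see Ghurye and Olkin (1969) for the normal case. Portnoy (1977) proved efficiency of minimum variance unbiased estimators in fixed dimension. The direction of the MLE bias is the mixture curvature that appears in the fixed-dimensional expansions of Komaki (1996).

### 2.3. Conditioning on a Sum

Our proof for CETO uses the projection method of Johnson and Barron (2004). Johnson (2020) used that method to bound the quantity we call $\rho_n$ in dimension one, in terms of the Fisher information of a single observation. This information can be infinite for log-concave laws. Related multivariate arguments appear in work on the entropic central limit theorem (Deng, Wang and Xu 2026; arXiv:2612.22618). We use Fisher information only as a tool and prove the bound we need. We also use the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture (Bizeul, Klartag and Lehec 2026).

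## 3. Methodology and Preliminaries

We minimize $v_0(w)=\mathbb E_P\,c(w,z)$ over $w\in\mathbb R^p$ using i.i.d. data $z_1,\dots,z_n\sim P$. The regret is $R(w)=v_0(w)-\min v_0$. The model is an exponential family
$$P_\theta(dz)=\exp\{\theta^\top T(z)-\psi(\theta)\}\,\mu(dz),\qquad\theta\in\Theta\subset\mathbb R^q,$$
where $\Theta$ is the interior of the natural parameter space and $\operatorname{Cov}T$ is nonsingular. It is well-specified: $P=P_{\theta_0}$. We call the family *log-concave* if $T(z)$ has a log-concave density. The model, the cost, $p$ and $q$ may all depend on $n$.

The cost is convex in $w$ and integrable under every $P_\theta$. We assume that $v_0$ has a minimizer $w^*$ with positive definite Hessian. After an affine change of $w$, we take $w^*=0$ and $\nabla^2v_0(0)=I$. Let $g(z)$ be a measurable subgradient of $c(\cdot,z)$ at $0$, so $\mathbb Eg=0$. Put
$$\Sigma=\operatorname{Cov}g,\qquad\tau=\operatorname{tr}\Sigma\in(0,\infty),\qquad\varepsilon=\sqrt{\tau/n}.$$

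### 3.1. Data-Driven Approaches

Write $Qf=\int f\,dQ$, and let $P_n$ be the empirical distribution. Let $w_\theta$ minimize $P_\theta c(w,\cdot)$, and put $\mathcal W=\{w_\theta:\theta\in\Theta\}$.

- **SAA** minimizes $P_nc(w,\cdot)$ over $\mathbb R^p$.
- **IEO** minimizes $P_nc(w,\cdot)$ over $\mathcal W$.
- **ETO** minimizes $P_{\hat\theta}c(w,\cdot)$, where $\hat\theta$ is the MLE. Its decision is arbitrary if the MLE does not exist.
- **CETO** minimizes $\tilde Pc(w,\cdot)$, where
$$\tilde Pf=\mathbb E\Big[P_nf\ \Big|\ \sum_{i=1}^nT(z_i)\Big].$$

By sufficiency, $\tilde P$ does not depend on $\theta_0$. It is a probability distribution, so CETO solves a convex program. Each minimization over $w$ may have an objective error of $o_P(\varepsilon^2)$. We write $\mathcal R^{\bullet}=nR(\hat w^\bullet)/\tau$ for the scaled regret of method $\bullet$.

### 3.2. Notations

We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|_s$ for the $L^s$ norm under the true law. The standardized score is
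$$X=(\operatorname{Cov}T)^{-1/2}(T-\mathbb ET).$$
Every $f\in L^2(P)$ has an orthogonal decomposition
$$f=Pf+f^{\parallel}+f^\perp,\qquad f^\parallel=\mathbb E[fX]^\top X.$$

We write $U\preceq_{st}V$ if $\mathbb P(U>t)\le\mathbb P(V>t)$ for all $t$. For sequences, $U_n\approx V_n$ means that the Lévy distance between their laws tends to zero. We write $U_n\preceq_aV_n$ if
$$\limsup_n\{\mathbb P(U_n>t+\delta)-\mathbb P(V_n>t)\}\le0\quad\text{for all }t\text{ and all }\delta>0.$$
Thus $U_n\approx U_n'\preceq_{st}V_n'\approx V_n$ implies $U_n\preceq_aV_n$.

### 3.3. Assumptions and Basic Results

**Assumption 1 (Light tails).** There is a constant $K$ such that $\mathbb E\exp(|u^\top X|/K)\le2$ for all unit vectors $u$ and all $n$.

This holds with a universal $K$ for log-concave families and for normal families.

**Assumption 2 (Regular costs).** We have $\sum_j\|g_j\|_4^2=O(\tau)$. With $r(w,z)=c(w,z)-c(0,z)-w^\top g(z)$, one of the following holds.

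(a) The dimension $p$ is fixed. For each $u$, $\ \mathbb Er(\varepsilon u,z)=\varepsilon^2(|u|^2/2+o(1))$ and $\|r(\varepsilon u,\cdot)\|_4=o(\varepsilon^2\sqrt n)$.

(b) The cost is $C^2$ in $w$, $\ \mathbb E\nabla^2c(0,z)=I$, and $\sum_{j,k}\|\partial_{jk}c(0,\cdot)-\delta_{jk}\|_4^2=o(n)$. For each $t$,
$$\sup_z\sup_{|w|\le t\varepsilon}\|\nabla^2c(w,z)-\nabla^2c(0,z)\|_{op}\to0.$$

**Assumption 3 (Regularity of IEO).** There is a subspace $\mathcal L$ containing the range of $\mathbb E[gX^\top]$ such that, for each $t$,
$$\sup_{w\in\mathcal W,\,|w|\le t\varepsilon}\operatorname{dist}(w,\mathcal L)+\sup_{w\in\mathcal L,\,|w|\le t\varepsilon}\operatorname{dist}(w,\mathcal W)=o(\varepsilon).$$

Assumption 3 is needed only for statements about IEO. Let $\Pi$ be the orthogonal projection onto $\mathcal L$. Let $\Gamma=\mathbb E[gX^\top]\,\mathbb E[Xg^\top]$, which is the Cramér–Rao bound for estimating $w_\theta$ at $\theta_0$. Define
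$$\mathbb G^{CR}=\frac{|\mathcal N(0,\Gamma)|^2}{2\tau},\qquad\mathbb G^{IEO}=\frac{|\Pi\,\mathcal N(0,\Sigma)|^2}{2\tau},\qquad\mathbb G^{SAA}=\frac{|\mathcal N(0,\Sigma)|^2}{2\tau}.$$
In fixed dimension, $\tau\mathbb G^{CR}$ is the ETO limit of Elmachtoub et al. (2023).

**Proposition 1 (Benchmarks).** *Under Assumptions 2 and 3, and for any $q$, we have $\mathcal R^{IEO}\approx\mathbb G^{IEO}$, $\ \mathcal R^{SAA}\approx\mathbb G^{SAA}$, and*
$$\mathbb G^{CR}\preceq_{st}\mathbb G^{IEO}\preceq_{st}\mathbb G^{SAA}.$$

**Verifying assumptions.** Quadratic costs $\frac12|w|^2-w^\top f(z)$ satisfy Assumption 2(b) for every $p$. Separable costs with bounded second and third derivatives, after normalization, satisfy it when $\tau\asymp p=o(n)$.

Part (a) allows kinks. Consider a newsvendor with fixed unit costs whose demand $D(z)$ is any function of a high-dimensional scenario. Suppose the densities of $D$ are equicontinuous at the critical quantile and bounded away from $0$ and $\infty$ there. Then $g$ is bounded and $\tau\asymp1$. The remainder $r(w,\cdot)$ is $O(|w|)$ and vanishes outside an event of probability $O(|w|)$, so $\|r(\varepsilon u,\cdot)\|_4=O(\varepsilon^{5/4})$. Equicontinuity gives the required expansion of its mean.

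Assumption 3 holds with $\mathcal L=\mathbb R^p$ if $\mathcal W$ contains a ball about $0$ whose radius divided by $\varepsilon$ diverges. If $\mathcal W$ is a fixed smooth submanifold, it holds with $\mathcal L$ the tangent space.

## 4. Main Results

### 4.1. Optimization with Maximum Likelihood

Two features of the model govern ETO:
$$b=(|X|^2)^\perp,\qquad M=\sup_{A=A^\top,\ \|A\|_{op}\le1}\|(X^\top AX)^\perp\|_2^2.$$
Neither depends on the cost, and $\|b\|_{4/3}\le\sqrt M$.

**Theorem 1 (Exact criterion for ETO).** *Suppose Assumption 1 holds, $q=o(n)$ and $qM=o(n^2)$. Put $\beta_n=\|b\|_{4/3}/\sqrt n$.*

*(a) If $\beta_n\to0$, then for all costs satisfying Assumptions 2 and 3,*
$$\mathcal R^{ETO}\approx\mathbb G^{CR}\qquad\text{and}\qquad\mathcal R^{ETO}\preceq_a\mathcal R^{IEO}\preceq_a\mathcal R^{SAA}.$$

*(b) Otherwise, there are quadratic costs with $p=1$, satisfying Assumptions 2 and 3, for which both $\mathcal R^{ETO}\preceq_a\mathcal R^{IEO}$ and $\mathcal R^{ETO}\preceq_a\mathcal R^{SAA}$ fail. If $\beta_n\to\infty$, then for these costs $\mathcal R^{ETO}\to\infty$ in probability, while the other two scaled regrets are $O_P(1)$.*

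**Corollary 1 (Dimension thresholds).** *Under Assumption 1, the conclusion of Theorem 1(a) holds whenever $q=o(\sqrt n)$. It holds whenever $q=o(n)$ if the family is log-concave, if $T$ has independent coordinates, or if the family is normal with unknown mean and covariance.*

The next two examples show that neither range can be enlarged.

**Example 1 (Failure at $q\asymp\sqrt n$).** Let $P=\frac12\mathcal N(0,\frac12I_q)+\frac12\mathcal N(0,\frac32I_q)$, and take its exponential tilts with $T(z)=z$. Assumption 1 holds and $M=O(q^2)$. By symmetry $b=|z|^2-q$, and conditioning on the mixture component gives $\|b\|_{4/3}\ge q/2$. Theorem 1(b) therefore applies when $\sqrt n\lesssim q=o(n^{2/3})$.

**Example 2 (Failure at $q\asymp n$).** Let $z\sim\mathcal N(\theta,I_q)$ with $\theta_0=0$, and suppose $q/n\to\gamma\in(0,\infty]$. For a fixed $a>0$, take
$$c(w,z)=\tfrac12w^2-wf(z),\qquad f(z)=\frac{|z|^2-q}{\sqrt{2q}}+az^{(1)}.$$
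Here $\mathcal W=[-a^2\sqrt{2q}/4,\infty)$, so Assumption 3 holds with $\mathcal L=\mathbb R$. Direct calculation gives
$$\hat w^{ETO}=\frac{|\bar z|^2}{\sqrt{2q}}+a\bar z^{(1)},\qquad\hat w^{CETO}=\frac{|\bar z|^2-q/n}{\sqrt{2q}}+a\bar z^{(1)}.$$
Since $n|\bar z|^2\sim\chi^2_q$, the limits of $2nR$ are, with $\zeta$ standard normal,
$$\text{ETO: }(a\zeta+\sqrt{\gamma/2})^2,\qquad\text{IEO and SAA: }(1+a^2)\zeta^2,\qquad\text{CETO: }a^2\zeta^2.$$
For small $a$, the ETO limit has less mass near zero than the SAA limit, so dominance fails. If $\gamma=\infty$, ETO is worse by an unbounded factor. CETO keeps the full benefit of the model.

**Proof outline.** Theorem 1 follows from an expansion that holds for all expectations.

**Proposition 2 (Expansion of the fitted distribution).** *Suppose Assumption 1 holds and $q\le n$. There is an event $E$ with $\mathbb P(E^c)\le Cq/n$ on which the MLE exists, such that for every $f\in L^4(P)$,*
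$$\Big\|\mathbf 1_E\Big(P_{\hat\theta}f-Pf-P_nf^\parallel-\frac{\mathbb E[fb]}{2n}\Big)\Big\|_2\le\frac{C\|f\|_4}{\sqrt n}\Big(\sqrt{\frac qn}+\frac{\sqrt{qM}}n\Big).$$
*The constant $C$ depends only on $K$.*

A single second-order Taylor expansion leaves a remainder of order $(q/n)^{3/2}$, which is too large. We instead add the observations one at a time. The fluctuations then form martingales. The drift is a Laplacian, which we express as a covariance with a quadratic form.

### 4.2. Optimization with Conditioning

Since $P_nf^\parallel$ is a function of the sufficient statistic,
$$\tilde Pf-Pf=P_nf^\parallel+\tilde Pf^\perp.\tag{1}$$
The two terms on the right are uncorrelated, and the first has the Cramér–Rao variance. Define
$$\rho_n=\sup\{n\|\tilde Pf\|_2^2:\ f=f^\perp,\ \|f\|_2\le1\}\in[0,1].$$
This is the largest fraction of the excess variance of a sample average that survives conditioning. Let $\kappa\ge1$ be the universal constant in the KLS inequality (Appendix A).

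**Theorem 2 (Finite-sample efficiency).**

*(a) In every log-concave family,*
$$\rho_n\le\frac{96\kappa}n\qquad\text{whenever}\qquad n\ge32\kappa\lceil10+2\log_2q\rceil.$$

*(b) In the normal family with unknown mean and covariance, $\rho_n\le3/n$ for every dimension and every $n\ge2$.*

*(c) For a product of independent families with constants $\rho_n^{(j)}$, we have $\rho_n\le\max\{1/n,\max_j\rho_n^{(j)}\}$.*

For quadratic costs solved exactly, (1) gives
$$2n\,\mathbb ER(\hat w^{CETO})\le\operatorname{tr}\Gamma+\rho_n\operatorname{tr}(\Sigma-\Gamma),\qquad2n\,\mathbb ER(\hat w^{SAA})=\operatorname{tr}\Sigma.$$
So once $n$ exceeds a constant multiple of $\log(2q)$, CETO closes all but an $O(1/n)$ fraction of the gap between SAA and the Cramér–Rao bound in every log-concave family. For general costs, we obtain the comparison of entire distributions.

**Theorem 3 (Dominance with exponentially many parameters).** *Suppose Assumptions 1–3 hold and $\rho_n\to0$. Then*
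$$\mathcal R^{CETO}\approx\mathbb G^{CR}\qquad\text{and}\qquad\mathcal R^{CETO}\preceq_a\mathcal R^{IEO}\preceq_a\mathcal R^{SAA}.$$
*In particular, there is a universal $c>0$ such that this holds under Assumptions 2 and 3 for all log-concave families with $q\le e^{cn}$. It holds for arbitrary $q$ if $T$ has independent log-concave coordinates, or if the family is normal with unknown mean and covariance.*

**Proof outline.** To prove Theorem 2(a), we show that a function of a sum depends almost linearly on each summand. Half of the observations smooth the function, and the Poincaré inequality linearizes it in the other half. The amount of smoothing is measured by a Fisher information.

The same argument bounds this information. Three groups of observations make it polynomial in $q$, and each further group halves its excess over a fixed level. Hence $O(\log q)$ groups suffice.

We add three remarks.

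1. CETO is easy to simulate in the normal family. A scenario from $\tilde P$ is $\bar z+\sqrt{1-1/n}\sum_i\omega_iz_i$, where $\omega$ is a uniform unit vector orthogonal to $(1,\dots,1)$. This works even when the sample covariance is singular and the MLE does not exist.
2. Some regularity of the model is necessary. If $T(z)=z$ takes the values $1,\sqrt2,\sqrt3$, the sum determines $P_n$. Then CETO equals SAA and $\rho_n=1$.
3. The proof is valid for any bound $\kappa$ on the Poincaré constant in dimensions up to $q$. The earlier estimate $\kappa\le C\log(2q)$ of Klartag (2023) already gives Theorem 3 for log-concave families with $\log^2q=o(n)$.

## 5. Generalizations to Contextual Stochastic Optimization

Now the data are i.i.d. pairs $(x_i,z_i)$, and the well-specified conditional model is
$$P_\theta(dz\mid x)=\exp\{\theta^\top T(x,z)-\psi(\theta,x)\}\,\mu_x(dz).$$
Given $x$, the law of $T(x,z)$ is log-concave, possibly on an affine subspace. The law of $x$ is unknown.

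Policies have the form $x\mapsto\Psi(x)w$, and $c(w,x,z)$ denotes the cost of such a policy. We use the notation of Section 3 with $(x,z)$ in place of $z$. We assume $\mathbb E[g\mid x]=0$, which says that the class contains the optimal policy.

In this section IEO means empirical cost minimization over the policy class. This agrees with Section 3 when the class consists of the policies induced by the model. CETO minimizes $\tilde Pc(w,\cdot)$ over the same class, where
$$\tilde Pf=\mathbb E\Big[P_nf\ \Big|\ x_1,\dots,x_n,\ \sum_iT(x_i,z_i)\Big].$$

Put $\mathcal I_i=\operatorname{Cov}(T\mid x_i)$ and $\mathcal I=\sum_i\mathcal I_i$. The maximal leverage is
$$\ell_n=\max_i\|\mathcal I^{-1/2}\mathcal I_i\mathcal I^{-1/2}\|_{op},$$
with $\ell_n=\infty$ if $\mathcal I$ is singular. With $\Lambda=\sum_i\mathbb E[gT^\top\mid x_i]$, define
$$\Gamma_x=\frac1n\Lambda\mathcal I^{\dagger}\Lambda^\top,\qquad\Sigma_x=\frac1n\sum_i\operatorname{Cov}(g\mid x_i),$$
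where $\dagger$ denotes the pseudoinverse.

**Theorem 4 (Contextual dominance).** *Suppose Assumption 2 holds and $\ell_n\log^2(2q)\to0$ in probability. Then*
$$\mathcal R^{CETO}\approx\frac{|\mathcal N(0,\Gamma_x)|^2}{2\tau}\ \preceq_{st}\ \frac{|\mathcal N(0,\Sigma_x)|^2}{2\tau}\approx\mathcal R^{IEO},$$
*where the Gaussian vectors are drawn conditionally on the contexts.*

For example, take $T=x\otimes z$ with $x\in\mathbb R^k$ and $z\in\mathbb R^d$, so $q=kd$. Suppose $|x|^2=O(k)$, and the eigenvalues of $\mathbb Exx^\top$ and $\operatorname{Cov}(z\mid x)$ lie between positive constants. If $k\log^2(2kd)=o(n)$, the matrix Chernoff bound gives $\ell_n=O_P(k/n)$ and the leverage condition holds. The number of parameters may again be far larger than $n$.

## 6. Conclusions and Discussions

In log-concave exponential families, enlarging a correct model costs only the resulting increase in the Cramér–Rao bound, up to exponentially many parameters. That bound never exceeds the asymptotic variance of SAA. The additional loss suffered by ordinary ETO is a plug-in bias, and a different estimation step removes it. An advantage of IEO over likelihood-based ETO in a large model therefore need not indicate misspecification, or a need to use the cost during estimation.

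We have not shown that the exponential range is the largest possible. We also do not treat curved families, constraints, misspecification, or the computational cost of sampling from $\tilde P$ in general.

## Appendix A. Existing Results Used in the Proofs

A random vector is *isotropic* if it has mean zero and identity covariance.

**(A1) KLS inequality** (Bizeul, Klartag and Lehec 2026, Theorem 1.1). There is a universal $\kappa\ge1$ such that every log-concave $Y$ and smooth Lipschitz $h$ satisfy
$$\operatorname{Var}h(Y)\le\kappa\|\operatorname{Cov}Y\|_{op}\,\mathbb E|\nabla h(Y)|^2.$$
This follows from the isotropic case by an affine map.

**(A2) Borell (1974).** For a log-concave $Y$ and any seminorm, $\mathbb E\exp\{\|Y\|/(C\,\mathbb E\|Y\|)\}\le2$ with $C$ universal.

**(A3) Lovász and Vempala (2007, Theorem 5.14).** An isotropic log-concave density $\pi$ on $\mathbb R^q$ satisfies $\pi(y)\ge2^{-q}\pi(0)$ for $|y|\le1/9$.

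**(A4) Bobkov, Chistyakov and Götze (2014).** If three independent real random variables have densities with total variations $t_1,t_2,t_3$, their sum has location Fisher information at most $\frac12(t_1t_2+t_1t_3+t_2t_3)$.

**(A5) Tropp (2012).** Let $A_i$ be independent positive semidefinite $q\times q$ matrices with $\|A_i\|_{op}\le\ell$ and $\sum_i\mathbb EA_i=\lambda I$. Then
$$\mathbb P\Big\{\lambda_{\min}\Big(\sum_iA_i\Big)\le\lambda/2\Big\}\le qe^{-\lambda/(8\ell)}.$$

**(A6) Anderson (1955).** If $0\le\Sigma_1\le\Sigma_2$, then $|\mathcal N(0,\Sigma_1)|\preceq_{st}|\mathcal N(0,\Sigma_2)|$.

**(A7) Pollard (1991).** If random convex functions on a fixed $\mathbb R^p$ converge pointwise in probability to a finite function, they converge uniformly in probability on compact sets.

## Appendix B. Proofs

### B.1. Proofs of Results in Section 3

**Lemma 1 (Regret expansion).** *Suppose Assumption 2 holds. Let $Q$ be a random distribution under which the costs are integrable. Suppose there are events $E$ with $\mathbb P(E)\to1$ such that*
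$$\|\mathbf 1_E(Qf-Pf)\|_2\le C\|f\|_4/\sqrt n\qquad\text{for all }f\in L^4(P).\tag{2}$$
*Put $\xi=-Qg/\varepsilon$. Then $|\xi|=O_P(1)$, and every $o_P(\varepsilon^2)$-minimizer $\hat w$ of $Qc(w,\cdot)$ satisfies*
$$R(\hat w)/\varepsilon^2=|\xi|^2/2+o_P(1).$$
*Under Assumption 3, the same holds for minimization over $\mathcal W$, with $\Pi\xi$ in place of $\xi$.*

*Proof.* Summing (2) over the coordinates of $g$ gives $\mathbb E[\mathbf 1_E|\xi|^2]=O(1)$. We claim that for each $t$,
$$\sup_{|u|\le t}\big|\varepsilon^{-2}Qr(\varepsilon u,\cdot)-|u|^2/2\big|=o_P(1).\tag{3}$$
In case (a), (2) gives pointwise convergence and (A7) applies. In case (b), summing (2) over the entries of $\nabla^2c(0,\cdot)-I$ shows that $Q\nabla^2c(0,\cdot)-I$ has Frobenius norm $o_P(1)$. Taylor's formula then gives (3). The choice $Q=P$ shows that $R(\varepsilon u)/\varepsilon^2=|u|^2/2+o(1)$ uniformly on bounded sets.

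It suffices to treat minimization over $\mathcal W$, since the argument also covers $\mathcal W=\mathcal L=\mathbb R^p$. Let
$$\Phi(u)=\varepsilon^{-2}Q[c(\varepsilon u,\cdot)-c(0,\cdot)].$$
This function is convex and vanishes at $0$. By (3), uniformly on bounded sets,
$$\Phi(u)=\tfrac12|u-\xi|^2-\tfrac12|\xi|^2+o_P(1).$$
Suppose $|\xi|\le t/4$ and the error in (3) is at most $t^2/8$. Then $\Phi\ge t^2/8$ on $|u|=t$, and by convexity also on $|u|\ge t$. Because $0\in\mathcal W$, the point $\hat u=\hat w/\varepsilon$ has $\Phi(\hat u)\le o_P(1)$. Hence $|\hat u|=O_P(1)$.

By Assumption 3, $\hat u$ is within $o_P(1)$ of $\mathcal L$, and $\Pi\xi$ is within $o_P(1)$ of $\mathcal W/\varepsilon$. Approximate optimality gives
$$|\Pi\hat u-\xi|^2\le|\Pi\xi-\xi|^2+o_P(1).$$
By Pythagoras, $|\Pi\hat u-\Pi\xi|=o_P(1)$. Thus $|\hat u-\Pi\xi|=o_P(1)$, which proves the lemma. ∎

We also use Lindeberg's replacement bound. For independent centered $U_i\in\mathbb R^p$ and $\phi\in C_c^\infty(\mathbb R)$,
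$$\Big|\mathbb E\phi\Big(\Big|\sum_iU_i\Big|^2\Big)-\mathbb E\phi\Big(\Big|\mathcal N\Big(0,\sum_i\operatorname{Cov}U_i\Big)\Big|^2\Big)\Big|\le C_\phi\sum_i\mathbb E|U_i|^3.\tag{4}$$
To see this, replace the $U_i$ by matching Gaussians one at a time and expand to third order. The third derivative of $u\mapsto\phi(|u|^2)$ has operator norm bounded independently of $p$. By (A2), each Gaussian third moment is at most $C\,\mathbb E|U_i|^3$.

If two sequences are tight and their expectations differ by $o(1)$ for every such $\phi$, a subsequence argument shows that their Lévy distance tends to zero.

**Proof of Proposition 1.** The distribution $P_n$ satisfies (2). Also
$$\mathbb E|g|^3\le\Big(\sum_j\|g_j\|_4^2\Big)^{3/2}=O(\tau^{3/2}).$$
Lemma 1 and (4), applied to $g(z_i)/\sqrt{n\tau}$ and $\Pi g(z_i)/\sqrt{n\tau}$, give the two approximations.

Next, $\Gamma=\operatorname{Cov}g^\parallel\le\Sigma$, and the range of $\Gamma$ lies in $\mathcal L$. Hence $\Gamma=\Pi\Gamma\Pi\le\Pi\Sigma\Pi$, and (A6) gives the first ordering. The second follows from $|\Pi y|\le|y|$. ∎

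The last step is pathwise. The matrix inequality $\Pi\Sigma\Pi\le\Sigma$, a case of Lemma 2 of Elmachtoub et al. (2023), fails when $\Pi=\operatorname{diag}(1,0)$ and $\Sigma_{12}\ne0$. The pathwise argument recovers their unconstrained regret ordering without it.

Under Assumption 1, $\|g_j^\parallel\|_4\le C\|g_j\|_2$. The same use of (4) therefore gives
$$\frac{|P_ng^\parallel|^2}{2\varepsilon^2}\approx\mathbb G^{CR}.\tag{5}$$

### B.2. Proofs of Results in Section 4.1

**Proof of Proposition 2.** Constants depend only on $K$. Reparametrize affinely so that $\theta_0=0$, $\ \psi(\theta)=\log\mathbb Ee^{\theta^\top X}$, and
$$L_\theta:=dP_\theta/dP=e^{\theta^\top X-\psi(\theta)}.$$

*Step 1: Mean parameters.* Let $\|\phi\|_2\le1$ and $|\theta|\le1/(16K)$. By Hölder's inequality and Assumption 1, the derivatives of $\theta\mapsto\mathbb E[\phi e^{\theta^\top X}]$ up to order four are bounded by $C$ as multilinear forms. Also $\mathbb Ee^{\theta^\top X}\ge1$. It follows that
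$$\|\nabla^2\psi(\theta)-I\|_{op}\le C|\theta|.$$
The same Hölder bounds give $\|L_\theta-1\|_4\le C|\theta|$.

Hence $\nabla\psi$ has an inverse $\theta(\eta)$ on a ball $\mathcal B=\{|\eta|\le r_0\}$, with $r_0=r_0(K)>0$. This inverse satisfies $|\theta(\eta)|\le2|\eta|$ and has three derivatives bounded by $C$. Write $\mathbb E_\eta$ for expectation under $P_{\theta(\eta)}$, and put $H_\eta=\nabla^2\psi(\theta(\eta))$.

Let $X_i=X(z_i)$ and $\eta_k=(X_1+\dots+X_k)/n$. Define $E_k=\{\eta_0,\dots,\eta_k\in\mathcal B\}$ and $E=E_n$. Since $\mathbb E|\eta_k|^2\le q/n$, Doob's inequality gives $\mathbb P(E^c)\le Cq/n$.

On $E$ the MLE is $\theta(\eta_n)$, so $P_{\hat\theta}f^\parallel=P_nf^\parallel$. Moreover, $\|f^\perp\|_4\le C\|f\|_4$ and $\mathbb E[f^\perp b]=\mathbb E[fb]$. We may therefore assume $f=f^\perp$ and $\|f\|_4\le1$.

Put $F(\eta)=\mathbb E_\eta f$. Its first three derivatives are bounded by $C$ on $\mathcal B$, and $F(0)=0$, $\ \nabla F(0)=0$. In particular,
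$$|F(\eta)|+|\nabla F(\eta)|\le C|\eta|.$$

*Step 2: The Laplacian.* Fix $\eta\in\mathcal B$, and let
$$f_\eta=f-F(\eta)-\nabla F(\eta)^\top(X-\eta).$$
The function $\eta'\mapsto\mathbb E_{\eta'}f_\eta$ has the same Hessian as $F$. Both it and its gradient vanish at $\eta'=\eta$. Thus $f_\eta$ is orthogonal under $\mathbb E_\eta$ to all affine functions of $X$, and the chain rule gives
$$\nabla^2F(\eta)=H_\eta^{-1}\,\mathbb E_\eta[f_\eta(X-\eta)(X-\eta)^\top]\,H_\eta^{-1}.$$
Taking the trace and discarding affine terms yields
$$\Delta F(\eta)=\mathbb E\big[L_{\theta(\eta)}f_\eta\,(X^\top H_\eta^{-2}X)^\perp\big].$$

By Step 1, $\|f_\eta-f\|_4\le C|\eta|$, and so $\|L_{\theta(\eta)}f_\eta-f\|_2\le C|\eta|$. By the definition of $M$,
$$\|(X^\top H_\eta^{-2}X)^\perp-b\|_2\le C\sqrt M|\eta|,\qquad\|b\|_2\le\sqrt M.$$
Cauchy–Schwarz now gives
$$|\Delta F(\eta)-\mathbb E[fb]|\le C\sqrt M|\eta|.\tag{6}$$

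*Step 3: Adding the observations.* Expand each $F(\eta_k)-F(\eta_{k-1})$ to second order. On $E$, we obtain $F(\eta_n)-\mathbb E[fb]/(2n)=U_1+U_2+U_3+U_4$, where
$$\begin{aligned}
U_1&=\frac1n\sum_k\mathbf 1_{E_{k-1}}\nabla F(\eta_{k-1})^\top X_k,\\
U_2&=\frac1{2n^2}\sum_k\mathbf 1_{E_{k-1}}\{X_k^\top\nabla^2F(\eta_{k-1})X_k-\Delta F(\eta_{k-1})\},\\
U_3&=\frac1{2n^2}\sum_k\mathbf 1_{E_{k-1}}\{\Delta F(\eta_{k-1})-\mathbb E[fb]\},\\
|U_4|&\le Cn^{-3}\sum_k|X_k|^3.
\end{aligned}$$
The terms of $U_1$ and $U_2$ are martingale differences. Assumption 1 gives $\mathbb E|X|^6\le Cq^3$. Using (6) for $U_3$, the $L^2$ norms of the four terms are at most $C/\sqrt n$ times
$$\sqrt{q/n},\qquad q/n,\qquad\sqrt{qM}/n,\qquad(q/n)^{3/2},$$
respectively. Since $q\le n$, the result follows. ∎

**Proof of Theorem 1.** (a) We have $|\mathbb E[fb]|\le\|f\|_4\,\beta_n\sqrt n$. Proposition 2 shows that $P_{\hat\theta}$ satisfies (2). Summing over coordinates, it also gives
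$$\mathbb E\big[\mathbf 1_E|P_{\hat\theta}g-P_ng^\parallel|^2\big]=o(\varepsilon^2).$$
Apply Lemma 1, (5) and Proposition 1.

(b) Let $f_0=\operatorname{sign}(b)(|b|/\|b\|_{4/3})^{1/3}$, with $f_0=0$ if $b=0$. Then $\|f_0\|_4\le1$ and $\mathbb E[f_0b]=\|b\|_{4/3}$. For a fixed $a\in(0,1]$, put
$$f=f_0^\perp+aX^{(1)},\qquad c(w,z)=\tfrac12w^2-wf(z).$$
The function $f$ grows at most linearly in $|X|$, so the cost is integrable under the model. We have $a^2\le\tau\le2$ and $\|f\|_4\le C$, so Assumption 2 holds.

Along the first coordinate axis, $\mathbb E_{te_1}f=at+O(t^2)$ uniformly in $n$. Thus $\mathcal W$ contains a fixed interval about zero, and Assumption 3 holds with $\mathcal L=\mathbb R$.

Pass to a subsequence along which $\beta_n\to\beta\in(0,\infty]$ and $\|f_0^\perp\|_2$ converges. Proposition 2 and the central limit theorem give
$$\sqrt n\,\hat w^{ETO}\Rightarrow a\zeta+\beta/2.$$
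For IEO and SAA, $\sqrt n|\hat w|\Rightarrow\sigma|\zeta|$, where $\sigma^2=\lim\tau\le2$. Put $s=\min(\beta,1)/4$. For small enough $a$,
$$\mathbb P(|a\zeta+\beta/2|\le3s/2)<\mathbb P(\sqrt2|\zeta|\le s)\le\mathbb P(\sigma|\zeta|\le s).$$
This violates both dominance relations. If $\beta_n\to\infty$, the same expansion gives $\mathcal R^{ETO}\to\infty$ along the full sequence. ∎

**Proof of Corollary 1.** In general $M\le\mathbb E|X|^4\le Cq^2$, which gives the first claim. For the second it suffices to show $M\le Cq$. Let $\|A\|_{op}\le1$, so that $\|A\|_F^2\le q$.

For log-concave $X$, (A1) extends to quadratics by truncation and gives $\operatorname{Var}(X^\top AX)\le4\kappa\|A\|_F^2$. For independent coordinates,
$$\operatorname{Var}(X^\top AX)=\sum_jA_{jj}^2\operatorname{Var}((X^{(j)})^2)+2\sum_{j\ne k}A_{jk}^2\le C\|A\|_F^2.$$

In the normal family, standardize $z$ and take the coordinates of $X$ to be the orthonormal Hermite polynomials of degrees one and two. They correspond to orthonormal symmetric tensors $e_j$, and Gaussian hypercontractivity gives Assumption 1. The residual $(X^\top AX)^\perp$ consists of the Hermite components of degrees three and four.

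By the Hermite product formula, these components correspond, up to bounded factors, to symmetrizations of $\sum A_{jk}e_j\otimes e_k$ over the degree pairs $(1,2)$, $(2,1)$ and $(2,2)$. For each pair the tensors $e_j\otimes e_k$ are orthonormal, and symmetrization is a contraction. Hence $\|(X^\top AX)^\perp\|_2^2\le C\|A\|_F^2$. ∎

### B.3. Proofs of Results in Section 4.2

Let $\mathcal D$ be the class of smooth functions on $\mathbb R^q$ that are bounded together with each of their derivatives. For a random vector $Y$, let $J(Y)\in[0,\infty]$ be the smallest constant such that
$$|\mathbb E\nabla h(Y)|^2\le J(Y)\,\mathbb Eh(Y)^2\qquad\text{for all }h\in\mathcal D.$$
For regular densities, $J(Y)$ is the operator norm of the location Fisher information matrix.

**Lemma 2 (A starting bound).** *If $Y_1,Y_2,Y_3$ are independent and log-concave in $\mathbb R^q$, with covariances at least $\lambda I$ for some $\lambda>0$, then*
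$$J(Y_1+Y_2+Y_3)\le384q^2/\lambda.$$

*Proof.* Add small independent Gaussians, which can be removed at the end by bounded convergence. We may thus assume smooth positive densities $e^{-V_i}$.

First let $Y$ be isotropic with such a density $e^{-V}$. Apply
$$V(y')\ge V(y)+\nabla V(y)^\top(y'-y)$$
with $y'$ of length $1/9$ in the direction of $\nabla V(y)$. By (A3),
$$\tfrac19|\nabla V(y)|\le q\log2+V(0)-V(y)+y^\top\nabla V(y).$$
Jensen's inequality gives $\mathbb EV(Y)\ge V(0)$, and integration by parts gives $\mathbb E[Y^\top\nabla V(Y)]=q$. Hence $\mathbb E|\nabla V(Y)|\le16q$. By an affine change of variables,
$$\mathbb E|\partial_uV_i(Y_i)|\le16q/\sqrt\lambda\qquad\text{for every unit vector }u.$$

Fix $u$, and condition on the components of the three vectors orthogonal to $u$. The variables $u^\top Y_i$ remain independent. The total variation $t_i$ of the $i$th conditional density equals the conditional expectation of $|\partial_uV_i(Y_i)|$. The $t_i$ are independent. Apply (A4) conditionally, and then Cauchy–Schwarz. With $S=Y_1+Y_2+Y_3$, this gives
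$$(\mathbb E\partial_uh(S))^2\le\tfrac12\,\mathbb E[t_1t_2+t_1t_3+t_2t_3]\,\mathbb Eh(S)^2\le\frac{384q^2}\lambda\,\mathbb Eh(S)^2.\qquad∎$$

The next lemma allows nonidentical summands, for later use in the contextual case.

**Lemma 3 (Conditional expectations are nearly linear).** *Let $(X_i,Y_i)$, $i\le n$, be independent centered pairs, with $X_i\in\mathbb R^q$ log-concave and $Y_i\in\mathbb R$ square integrable. Suppose that $G_i=\operatorname{Cov}X_i$ satisfy $\sum_iG_i=I$ and $\|G_i\|_{op}\le\ell$.*

*Put $N=4\lceil10+2\log_2q\rceil$. Suppose that $8\kappa N\ell\le1$, and that the indices can be partitioned into $N$ groups, each with total covariance at least $I/(2N)$. Let*
$$S=\sum_iX_i,\qquad Y=\sum_iY_i,\qquad Y^\circ=Y-\mathbb E[YS]^\top S.$$
*Then*
$$\|\mathbb E[Y^\circ\mid S]\|_2^2\le96\kappa\ell\,\|Y^\circ\|_2^2.$$

*Proof.* Write $S_B=\sum_{i\in B}X_i$.

*Step 1: Linearization.* Let $B,B'$ be disjoint sets of indices, and let $h\in\mathcal D$. Define
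$$W=h(S_B+S_{B'}),\qquad a=\mathbb E\nabla h(S_B+S_{B'}),\qquad\bar h(s)=\mathbb Eh(s+S_{B'}).$$
Apply the definition of $J(S_{B'})$ to $h(s+\cdot)$, and integrate over $s=S_B$. This gives
$$\mathbb E|\nabla\bar h(S_B)|^2\le J(S_{B'})\,\mathbb EW^2.$$

For $i\in B$, put $h_i(y)=\mathbb E\bar h(y+S_{B\setminus\{i\}})$. Then
$$h_i(X_i)=\mathbb E[W\mid X_i],\qquad\nabla h_i(X_i)-a=\mathbb E[\nabla\bar h(S_B)-a\mid X_i].$$
Centered functions of different $X_i$ are orthogonal. Bessel's inequality therefore gives
$$\sum_{i\in B}\operatorname{Var}h_i(X_i)\le\mathbb EW^2,\qquad\sum_{i\in B}\mathbb E|\nabla h_i(X_i)-a|^2\le J(S_{B'})\,\mathbb EW^2.$$
Applying (A1) to each $y\mapsto h_i(y)-a^\top y$, we obtain
$$\sum_{i\in B}\operatorname{Var}\big(h_i(X_i)-a^\top X_i\big)\le\kappa\ell J(S_{B'})\,\mathbb EW^2.\tag{7}$$

*Step 2: A recursion.* Suppose $\sum_{i\in B}G_i\ge\lambda I$. By Step 1,
$$\lambda|a|^2\le\sum_{i\in B}\operatorname{Var}(a^\top X_i)\le2\{1+\kappa\ell J(S_{B'})\}\,\mathbb EW^2.$$
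Since $h$ was arbitrary,
$$J(S_{B\cup B'})\le\frac2\lambda\{1+\kappa\ell J(S_{B'})\}.\tag{8}$$

*Step 3: Removing the dimension.* Consider any $N/2$ of the groups. We add them successively and track $y=\kappa\ell J$.

After three groups, Lemma 2 gives $y\le768\kappa\ell Nq^2\le96q^2$. By (8) with $\lambda=1/(2N)$, adding one group changes $y$ to at most
$$4\kappa N\ell(1+y)\le(1+y)/2.$$
Add $N/4-3\ge7+2\log_2q$ groups in this way. Then
$$y\le1+\frac{96q^2}{128q^2}\le2.$$
Now add the remaining $N/4$ groups at once. Their covariance is at least $I/8$, so (8) gives $J\le48$.

*Step 4: Duality.* Divide the groups into two halves, and let $W=h(S)$. Apply (7) with each half in turn as $B'$. The vector $a=\mathbb E\nabla h(S)$ is the same both times, so
$$\sum_{i=1}^n\operatorname{Var}\big(h_i(X_i)-a^\top X_i\big)\le96\kappa\ell\,\mathbb EW^2.$$
The variables $Y_i^\circ=Y_i-\mathbb E[YS]^\top X_i$ are independent and centered, and they sum to $Y^\circ$. Also $\mathbb E[Y^\circ S]=0$. Therefore
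$$\begin{aligned}
\mathbb E[Y^\circ W]&=\mathbb E[Y^\circ(W-a^\top S)]=\sum_i\mathbb E\big[Y_i^\circ(h_i(X_i)-a^\top X_i)\big]\\
&\le\sqrt{96\kappa\ell}\,\|Y^\circ\|_2\|W\|_2.
\end{aligned}$$
The class $\mathcal D$ is dense in $L^2$ of the law of $S$, which proves the lemma. ∎

**Proof of Theorem 2.** (a) Apply Lemma 3 with $X_i=X(z_i)/\sqrt n$, $\ \ell=1/n$, and $Y_i=f(z_i)$ for $f=f^\perp$. The hypothesis on $n$ is exactly $8\kappa N\ell\le1$. Groups of size at least $\lfloor n/N\rfloor\ge n/(2N)$ provide the partition. Here $Y^\circ=Y$ and $\mathbb E[Y\mid S]=n\tilde Pf$, so
$$n^2\|\tilde Pf\|_2^2\le96\kappa\|f\|_2^2.$$

(b) By affine invariance take $P=\mathcal N(0,I_d)$. Let $O$ be a Haar-distributed orthogonal $n\times n$ matrix that fixes the vector $\mathbf 1$, independent of the data. Applying $O$ to the $n$ observations preserves their joint law and the sufficient statistic. Let $u$ be the first row of $O$. Then $\tilde Pf$ is the conditional expectation, given that statistic, of
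$$\bar f=\mathbb E_u\,f\Big(\sum_iu_iz_i\Big).$$

For $f=f^\perp$, the Hermite expansion is $f=\sum_{k\ge3}f_k$. Let $u'$ be an independent copy of $u$, and put $s=u^\top u'$. Given $u$ and $u'$, the vectors $\sum_iu_iz_i$ and $\sum_iu_i'z_i$ are standard Gaussian with cross-covariance $sI$. By Mehler's formula,
$$\|\tilde Pf\|_2^2\le\|\bar f\|_2^2=\sum_{k\ge3}\|f_k\|_2^2\,\mathbb Es^k.$$

We have $u=\mathbf 1/n+\sqrt{1-1/n}\,\omega$, with $\omega$ uniform on the unit sphere of $\mathbf 1^\perp$. Thus $s=1/n+(1-1/n)t$, where $t$ is symmetric, $\mathbb Et^2=1/(n-1)$ and $\mathbb Et^4=3/(n^2-1)$. It follows that
$$\mathbb Es^3=\frac{3n-2}{n^3}\le\frac3{n^2},\qquad\mathbb Es^4=\frac{6n-5+3(n-1)^3/(n+1)}{n^4}\le\frac3{n^2}.$$
Since $|s|\le1$, all higher moments are at most $\mathbb Es^4$. Hence $\rho_n\le3/n$.

(c) In each factor, split $L^2$ into constants, linear functions of the score, and their orthogonal complement. The operator $f\mapsto\tilde Pf$ sends these three spaces to mutually orthogonal spaces. Its squared norms on them are $1$, $\ 1/n$, and at most $\rho_n^{(j)}/n$.

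By independence, the operator for the product family is the tensor product of these operators. Tensor products of the three types of spaces therefore also have mutually orthogonal images. Each component of a function $f=f^\perp$ has either a factor of the third type or at least two linear factors. The squared operator norm on it is at most $\max_j\rho_n^{(j)}/n$ or $1/n^2$, respectively. ∎

**Proof of Theorem 3.** By Jensen's inequality, $\tilde P$ satisfies (2). By (1),
$$\mathbb E|\tilde Pg-P_ng^\parallel|^2\le\rho_n\tau/n=o(\varepsilon^2).$$
Lemma 1, (5) and Proposition 1 give the result. For the listed families, Assumption 1 follows from (A2) or Gaussian hypercontractivity, and $\rho_n\to0$ follows from Theorem 2. ∎

### B.4. Proof of the Result in Section 5

**Proof of Theorem 4.** Both $P_n$ and $\tilde P$ satisfy (2), so Lemma 1 applies. Condition on the contexts, and set
$$X_i=\mathcal I^{-1/2}\big(T(x_i,z_i)-\mathbb E[T\mid x_i]\big),\qquad S=\sum_iX_i.$$

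With probability tending to one, $8\kappa N\ell_n\le1$ and $8N\ell_n\log(qN)<1$. On this event, assign the indices independently and uniformly to $N$ groups. By (A5), the probability that some group fails to have covariance at least $I/(2N)$ is at most
$$Nq\,e^{-1/(8N\ell_n)}<1.$$
The partition required by Lemma 3 therefore exists.

Apply that lemma to each coordinate of $\sum_ig(x_i,z_i)$. Its linear projection on $S$ is $\Lambda\mathcal I^{-1/2}S$, so $\Gamma_x\le\Sigma_x$ and
$$\mathbb E\big[|n\tilde Pg-\Lambda\mathcal I^{-1/2}S|^2\ \big|\ x_1,\dots,x_n\big]\le96\kappa\ell_n\,n\operatorname{tr}\Sigma_x.$$
Since $\mathbb E\operatorname{tr}\Sigma_x=\tau$ and $\ell_n\to0$ in probability,
$$\tilde Pg/\varepsilon=\sum_iU_i+o_P(1),\qquad U_i=\frac{\Lambda\mathcal I^{-1/2}X_i}{\sqrt{n\tau}}.$$

Conditionally on the contexts, the $U_i$ are independent and log-concave, with total covariance $\Gamma_x/\tau$. Each has second moment at most $\ell_n\operatorname{tr}\Gamma_x/\tau$. By (A2), their conditional third moments sum to at most
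$$C\sqrt{\ell_n}\,(\operatorname{tr}\Gamma_x/\tau)^{3/2}=o_P(1).$$
Apply (4) conditionally and then average, using that $\phi$ is bounded. This gives the approximation for CETO.

The same argument applies to $g(x_i,z_i)/\sqrt{n\tau}$, whose third moments sum to $O(n^{-1/2})$ in expectation. This gives the approximation for IEO. Both comparison variables have mean at most $1/2$, so they are tight. Finally, $\Gamma_x\le\Sigma_x$ and (A6) order them conditionally on the contexts, and hence unconditionally. ∎
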